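# A Short Proof of the Transfer Bound for Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning trains a representation to tell a similar example apart from $k$ random ones. Ash, Goel, Krishnamurthy and Misra proved that the resulting loss controls the loss of a linear classifier on all $N$ latent classes. Their proof pools independent batches of negatives until every class has appeared. We give a shorter proof, which divides the supervised loss among the competing classes and applies linearity of expectation. It covers the hinge and logistic losses, every class distribution and every $k$, with no bound on the norm of the representation. It also removes a factor of order $\log N$, and for the hinge loss it gives the best possible coefficient.

## 1 Introduction

A representation learned without labels is usually judged by how well it serves a later supervised task. In noise contrastive estimation (NCE), the learner sees an anchor $x$, a similar point $x^+$ and $k$ random negatives, and is penalized when a negative looks as close to $x$ as $x^+$ does. A *transfer theorem* turns a bound on this penalty into a bound on the downstream loss.

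Ash et al. (2022) proved such a theorem in the latent class model of Saunshi et al. (2019). For $N$ equally likely classes, they bound the supervised loss by the excess of the NCE loss over a collision term, multiplied by

$$
\alpha(k,N)=\frac{2}{(1-1/N)^k}\left\lceil\frac{2(N-1)H_{N-1}}{k}\right\rceil,\qquad H_n=\sum_{i=1}^n\frac1i .
$$

This coefficient expresses their collision-coverage trade-off. A few negatives miss most classes, while many negatives are likely to include the anchor's own class.

The difficulty is that the supervised loss involves all $N-1$ competing classes at once, and an NCE example contains only some of them. Ash et al. condition on the absence of collisions, replicate the batch of negatives, and merge the copies by sub-additivity of the loss. They then use a non-uniform coupon collector estimate and Markov's inequality to show that the merged batch probably contains every competitor. This note asks: *do the competing classes ever have to appear together?*

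**Our contributions.** They do not. Each competing class can be assigned a share of the supervised loss, in such a way that any set of competitors incurs at least the sum of its shares. The only probability left to compute is that one given class appears among the negatives while the anchor's class does not. Replication, sub-additivity, coupon collecting and the tail bound all drop out. The complete proof is Lemma 1 together with Appendix B.1, and it uses no result from earlier work.

The coefficient we obtain is smaller than that of Ash et al., and an example shows that it is exact for the hinge loss. For the logistic loss, a small change to the argument also removes the exponential dependence on $k$.

**Related work.** The model, the passage to class means by Jensen's inequality and the collision term are due to Saunshi et al. (2019). We use them as Ash et al. do. Coupon collecting also underlies the many-negative bounds on the full supervised loss in Merad et al. (2020) and Nozawa and Sato (2021). Awasthi et al. (2022, Appendix C) improve the coefficient for the logistic loss and large $k$, and their proof invokes the coupon-based lemma of Ash et al. Bao et al. (2022) avoid coupon collecting, but prove a different statement: an additive bound for the logistic loss that depends on a norm bound for the representation.

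Two other results are close to ours in looking at one competitor at a time. For $k=1$, Merad et al. (2020, Lemma 1) keep only the worst competing class, at an additive cost of $\log N$ in the logistic loss. Our treatment of the hinge loss uses the same idea. Wang et al. (2026) bound the classification *error* through the numbers of negatives in the anchor's class and in one other class. The same counts appear in our Appendix B.2.

The device of shares comes from combinatorial auctions, where set functions with the property in Lemma 1 are called XOS, or fractionally subadditive (Lehmann et al., 2006; Feige, 2009). It is well known there that such a function retains a fraction $p$ of its value, in expectation, on a random set containing each element with probability at least $p$. Our contribution is to observe that both losses have this property and that it yields the transfer theorem directly.

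## 2 Setup and Algorithm

We work in the setting of Ash et al. (2022).

**Notation.** There is a set $\mathcal C$ of $N\ge2$ classes. It carries a distribution $\rho$ whose smallest and largest probabilities are $\rho_{\min}>0$ and $\rho_{\max}$. Class $c$ generates inputs from a distribution $\mathcal D_c$ on $\mathcal X$. A representation is any map $f:\mathcal X\to\mathbb R^d$ whose class means $\mu_c=\mathbb E_{x\sim\mathcal D_c}[f(x)]$ exist.

**NCE data.** Fix $k\ge1$ and draw classes $c,c_1^-,\dots,c_k^-$ independently from $\rho$. Given these, draw $x,x^+\sim\mathcal D_c$ and $x_i^-\sim\mathcal D_{c_i^-}$, all independently. The set of *collisions* is $I=\{i:c_i^-=c\}$, and $\tau_k=\Pr[I\ne\emptyset]$.

**NCE algorithm.** The learner minimizes an empirical version of the following loss. Our results hold for every $f$, however it was obtained.

**Definition 1 (NCE loss).**

$$
\mathcal L^{(k)}_{\mathrm{NCE}}(f)=\mathbb E\Big[\ell\Big(\big\{f(x)^\top(f(x^+)-f(x_i^-))\big\}_{i=1}^k\Big)\Big].
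$$

Here $\ell$ is the hinge loss $\ell(v)=\max\{0,1-\min_i v_i\}$ or the logistic loss $\ell(v)=\log(1+\sum_i e^{-v_i})$, with the logarithm in any fixed base greater than $1$. The empty vector has loss $0$. Both losses are convex and nonnegative, and deleting coordinates cannot increase them.

Let $\ell_t(0)$ denote the loss of $t$ zeros. The *collision term* is

$$
b_k=\mathbb E\big[\ell_{|I|}(0)\big]=\tau_k\,\mathbb E\big[\ell_{|I|}(0)\mid I\neq\emptyset\big].
$$

It equals $\tau_k$ for the hinge loss and $\mathbb E\log(1+|I|)$ for the logistic loss.

**Downstream supervised learning task.** The *mean classifier* gives class $j$ the score $f(x)^\top\mu_j$, and its loss is

$$
\mathcal L^\mu_{\sup}(f)=\mathbb E_{c\sim\rho,\;x\sim\mathcal D_c}\Big[\ell\Big(\big\{f(x)^\top(\mu_c-\mu_j)\big\}_{j\ne c}\Big)\Big].
$$

The supervised loss $\mathcal L_{\sup}(f)$ is the infimum of this expression when the means are replaced by arbitrary vectors. In particular, $\mathcal L_{\sup}(f)\le\mathcal L^\mu_{\sup}(f)$.

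## 3 Theoretical Overview

We state the results here for uniform $\rho$, so that $1-\tau_k=(1-1/N)^k$. Appendix B states and proves them for every $\rho$.

**Theorem 1 (Transfer bound).** *For both losses and every representation $f$,*

$$
\mathcal L_{\sup}(f)\le\mathcal L^\mu_{\sup}(f)\le\frac{1}{1-\tau_k}\left(1+\frac{N-1}{k}\right)\Big(\mathcal L^{(k)}_{\mathrm{NCE}}(f)-b_k\Big).
$$

*The coefficient is at most $\alpha(k,N)$.*

The proof fixes an anchor and divides its supervised loss among the competing classes. For the hinge loss, the worst competitor takes all of it. For the logistic loss, the shares are proportional to the exponentiated scores. An NCE example with a collision pays for the collision term. An example without one pays at least the shares of the classes it contains.

**Remark 1 (The subtracted term).** Ash et al. subtract $b_k$ in their general theorem and $\tau_k$ in their uniform statement. For the hinge loss and the base-2 logistic loss, $b_k\ge\tau_k$, so Theorem 1 gives both forms. With natural logarithms, their uniform statement has to be read with $b_k$. Indeed, suppose that $f$ maps each class $c$ to a multiple $se_c$ of a standard basis vector. Then $\mathcal L^{(k)}_{\mathrm{NCE}}(f)\to b_k$ as $s\to\infty$, so nothing larger than $b_k$ can be subtracted, and $b_1=\tau_1\ln2<\tau_1$.

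**Remark 2 (Choosing $k$).** At $k=N-1$ the coefficient in Theorem 1 is less than $2e$. It always exceeds both $(N-1)/k$ and $e^{k/N}$, so it stays bounded exactly when $k=\Theta(N)$. This is the scaling that Ash et al. identified.

For the logistic loss, examples with collisions also pay part of the shares. Counting these payments removes the factor $1/(1-\tau_k)$.

**Theorem 2 (Refined bound for the logistic loss).** *For the logistic loss and every representation $f$,*

$$
\mathcal L^\mu_{\sup}(f)\le\left(2+\frac Nk\right)\Big(\mathcal L^{(k)}_{\mathrm{NCE}}(f)-b_k\Big).
$$

### An example attaining the bound

Before it is simplified, the coefficient in our proof of Theorem 1 is

$$
\frac{1}{(1-1/N)^k-(1-2/N)^k}.
$$

For even $N$, Ash et al. consider a representation that maps the classes in pairs to orthonormal vectors. Under the hinge loss it has $\mathcal L^\mu_{\sup}=1$ and $\mathcal L^{(k)}_{\mathrm{NCE}}=1-(1-2/N)^k$. They used it to show that their bound is tight up to a logarithmic factor, and it attains the coefficient above exactly. Appendix C gives a variant that achieves equality for every $N$ and every $\rho$.

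## 4 Discussion

In the transfer bound, coverage need only mean that each competing class has a fair chance of appearing on its own. The harmonic number in $\alpha(k,N)$ was the cost of requiring the classes to appear together.

**Further guarantees.** Ash et al. combine their transfer theorem with separate estimates of the NCE loss, in terms of intra-class variance and Rademacher complexity. We do not revisit those estimates. They do not depend on how the transfer theorem is proved, so the smaller coefficient can be used with them.

**The role of collisions.** Exponential growth of the coefficient in $k$ is unavoidable for the hinge loss and avoidable for the logistic loss. These are worst-case statements over all $f$. They do not determine how the minimizer of the NCE loss behaves, a question studied by Awasthi et al. (2022).

## Appendix

Appendices A and B.1 contain the whole proof of the transfer theorem. Appendices B.2 and C treat the logistic refinement and sharpness, and the main proof does not depend on them.

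## A Useful Facts

**Lemma 1 (Shares).** *Let $J$ be a nonempty finite set and $v\in\mathbb R^J$. For either loss there are numbers $w_j\ge0$ with $\sum_{j\in J}w_j=\ell(v)$ such that*

$$
\ell(\{v_j\}_{j\in S})\ge\sum_{j\in S}w_j\qquad\text{for every }S\subseteq J.
$$

*Proof.* For the hinge loss, give all of $\ell(v)$ to one index at which $v_j$ is smallest. Every $S$ containing that index has loss $\ell(v)$, and every other $S$ has loss at least $0$.

For the logistic loss, put $A=\sum_{j\in J}e^{-v_j}$ and $w_j=\ell(v)e^{-v_j}/A$. With $t=\sum_{j\in S}e^{-v_j}/A\in[0,1]$, concavity of the logarithm gives

$$
\ell(\{v_j\}_{j\in S})=\log(1+tA)\ge t\log(1+A)=\sum_{j\in S}w_j.\qquad\blacksquare
$$

## B Results for Arbitrary Class Probabilities and Proofs

### B.1 The Transfer Theorem

For distinct classes $c$ and $j$, the probability that $k$ independent draws from $\rho$ avoid $c$ and include $j$ is

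$$
p(c,j)=(1-\rho(c))^k-(1-\rho(c)-\rho(j))^k.
$$

Let $p=\min_{c\ne j}p(c,j)$ and $r=(1-\rho_{\min})/(k\rho_{\min})$.

**Theorem 3 (Transfer bound for every $\rho$).** *For both losses and every representation $f$,*

$$
\mathcal L^{(k)}_{\mathrm{NCE}}(f)\ge b_k+p\,\mathcal L^\mu_{\sup}(f),\qquad\text{and}\qquad p\ge\frac{(1-\rho_{\max})^k}{1+r}.
$$

*Proof.* Fix $c$ and $x$, and put $v_j=f(x)^\top(\mu_c-\mu_j)$ for $j\in\mathcal C$, so that $v_c=0$. Let $w_j$ be the shares that Lemma 1 assigns to $\{v_j\}_{j\ne c}$. Let $S=\{c_1^-,\dots,c_k^-\}$ be the set of negative classes. Then

$$
\begin{aligned}
\mathbb E\Big[\ell\Big(\big\{f(x)^\top(f(x^+)-f(x_i^-))\big\}_{i=1}^k\Big)\;\Big|\;c,x,c^-_{1:k}\Big]
&\overset{(a)}{\ge}\ell\big(\{v_{c_i^-}\}_{i=1}^k\big)\\
&\overset{(b)}{\ge}\ell_{|I|}(0)+\sum_{j\ne c}w_j\,\mathbf 1[\,c\notin S,\ j\in S\,].
\end{aligned}
$$

Step (a) is Jensen's inequality. Step (b) has two cases.

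- If $c\in S$, the sum vanishes, and deleting the coordinates outside $I$ leaves $|I|$ zeros.
- If $c\notin S$, then $\ell_{|I|}(0)=0$. Keep one coordinate for each class in $S$ and apply Lemma 1.

Now average over the negative classes, which are independent of $(c,x)$. Each indicator has mean $p(c,j)\ge p$, so the sum has mean at least $p\sum_{j\ne c}w_j=p\,\ell(\{v_j\}_{j\ne c})$. Averaging over $(c,x)$ proves the first inequality.

For the second, let $q=\rho(j)/(1-\rho(c))\le1$. Then $kq\ge1/r$, so $(1-q)^k\le e^{-1/r}\le r/(1+r)$. Hence

$$
p(c,j)=(1-\rho(c))^k\big(1-(1-q)^k\big)\ge\frac{(1-\rho_{\max})^k}{1+r}.\qquad\blacksquare
$$

**Recovering the bounds of Ash et al.** Since $1+r\le2\max(1,2rH_{N-1})$, Theorem 3 gives

$$
\mathcal L_{\sup}(f)\le\mathcal L^\mu_{\sup}(f)\le\frac{2\max\Big(1,\frac{2(1-\rho_{\min})H_{N-1}}{k\rho_{\min}}\Big)}{(1-\rho_{\max})^k}\Big(\mathcal L^{(k)}_{\mathrm{NCE}}(f)-b_k\Big),
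$$

which is their general transfer bound. For uniform $\rho$ we have $r=(N-1)/k$ and $(1-\rho_{\max})^k=1-\tau_k$, so Theorem 3 gives the inequality in Theorem 1. Its coefficient is at most $\alpha(k,N)$ because $\max(1,y)\le\lceil y\rceil$ for $y>0$.

### B.2 Refining the Bound for the Logistic Loss

**Theorem 4 (Refined bound for every $\rho$).** *For the logistic loss and every representation $f$, we have $\mathcal L^{(k)}_{\mathrm{NCE}}(f)\ge b_k+p'\,\mathcal L^\mu_{\sup}(f)$, where*

$$
p'=\min_{c\ne j}\ \frac{\rho(j)}{\rho(c)+\rho(j)}\Big(1-(1-\rho(c)-\rho(j))^k\Big).
$$

*Proof.* Keep the notation of the previous proof, and let $n_j$ count the negatives of class $j$. For $j\ne c$ put $t_j=n_j/(n_c+n_j)$, with $0/0=0$. Then $0\le t_j\le1$ and $n_j\ge(1+n_c)t_j$. Replace step (b) by

$$
\begin{aligned}
\ell\big(\{v_{c_i^-}\}_{i=1}^k\big)&=\log\Big(1+n_c+\sum_{j\ne c}n_je^{-v_j}\Big)\\
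&\ge\log(1+n_c)+\log\Big(1+\sum_{j\ne c}t_je^{-v_j}\Big)\ \ge\ \ell_{|I|}(0)+\sum_{j\ne c}t_jw_j .
\end{aligned}
$$

The last step is the concavity inequality from Lemma 1, with $t=\sum_{j\neq c}t_je^{-v_j}/A$.

Given $n_c+n_j=m\ge1$, the count $n_j$ is binomial with $m$ trials and success probability $\rho(j)/(\rho(c)+\rho(j))$. Thus, for fixed $c$,

$$
\mathbb E[t_j]=\frac{\rho(j)}{\rho(c)+\rho(j)}\Pr[n_c+n_j\ge1]\ge p'.
$$

Averaging as before completes the proof. $\blacksquare$

For uniform $\rho$, the inequality $(1-2/N)^k\le1/(1+2k/N)$ gives $p'\ge k/(N+2k)$. This proves Theorem 2.

## C Calculations for the Example in Section 3

We show that, for the hinge loss, the constant $p$ in Theorem 3 cannot be increased for any $N$, $k$ or $\rho$. Choose distinct classes $c_*,j_*$ with $p(c_*,j_*)=p$. Let the classes have disjoint supports. Let $f$ map class $j_*$ to $e_{c_*}+e_{j_*}\in\mathbb R^N$ and every other class $c$ to $e_c$.

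For $c\ne j$, the margin $\mu_c^\top(\mu_c-\mu_j)$ is $0$ if $(c,j)=(c_*,j_*)$ and at least $1$ otherwise. Therefore $\mathcal L^\mu_{\sup}(f)=\rho(c_*)$.

An NCE example has loss $1$ if it contains a collision, or if its anchor has class $c_*$ and some negative has class $j_*$. All other examples have loss $0$. Hence

$$
\mathcal L^{(k)}_{\mathrm{NCE}}(f)=\tau_k+\rho(c_*)\,p(c_*,j_*)=b_k+p\,\mathcal L^\mu_{\sup}(f).
$$
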